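# Two Systems Decide Data Informativity for Model Reference Control under a Quadratic Noise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input/state data are informative for approximate model reference control if one controller brings all systems consistent with the data close to the reference model. This paper asks how many consistent systems it takes to show that data are *not* informative. If the noise obeys one quadratic matrix inequality and the matching tolerance is fixed, two systems always suffice. This holds for any numbers $n$ of states and $m$ of inputs, without excitation or Slater assumptions. Under the same noise model, the worst-case number is exactly $n+1$ for quadratic stabilization, and also when only the trace of the state matching tolerance is bounded. Under time-dependent bounds on the individual noise samples, a fixed tolerance can require $mn+1$ systems when $n\ge2$.

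**Index Terms:** Data informativity, model reference control, Helly-type theorems, quadratic matrix inequalities.

## I. Introduction

Model reference control (MRC) prescribes the closed-loop dynamics and seeks gains that realize them [2]. For an unknown plant, the gains can be computed from recorded data [3]. The informativity framework [4]–[6] asks when one controller works for every system consistent with the data. Wang, Baldi and van Waarde [1] characterized informativity for exact MRC from noiseless data. Under regularity assumptions, they also gave linear matrix inequality tests for approximate MRC when the noise satisfies a quadratic matrix inequality (QMI). Adaptive versions followed in [7], [8].

When such a test fails, it does not say which systems are in conflict. Could every small group of consistent systems admit common gains, although the whole set does not? We call a finite set of consistent systems without a common controller a *witness*, and ask how large a witness has to be.

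The general answer comes from Helly's theorem [9], which gives $m\max\{n,p\}+1$ systems for MRC with $p$ reference inputs. The same count of decision variables underlies scenario design [10]. Its refinements [11] concern sampled constraints and use other dimensions of the problem. Pairs of systems that cannot be stabilized together give lower bounds for learning in [12], but are not shown there to be the only obstruction. Two classical results are close in spirit to ours. In optimal recovery in Hilbert spaces, two indistinguishable signals determine the minimax error [13]. For quadratic stabilization under norm-bounded uncertainty, nonlinear feedback is no better than linear feedback [14]. We know of no earlier sharp bound on the size of a witness for noisy data.

Our contributions are as follows.

- For noiseless data whose past states span the state space, one system witnesses the failure of exact MRC (Theorem 1).
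- For noise described by one QMI, two systems witness the failure of approximate MRC (Theorem 2), also with the stability guarantee of [1] (Corollary 1). One system is not always enough.
- For the same noise model, $n+1$ systems suffice for quadratic stabilization and for a trace bound on the state matching tolerance (Theorem 3). Both bounds are attained for all $n$ and $m$ (Theorem 4). Counting decision variables would give order $n^2+mn$.
- For $n\ge2$, approximate MRC can require $mn+1$ systems under time-dependent sample-wise noise bounds. For $m=1$, two QMIs already have this effect (Theorem 5).

Besides the S-lemma [15], the proofs use the rank-one decomposition of Sturm and Zhang [16], the elimination of gains [17], and Pataki's dimension count [18].

Section II collects the tools. Sections III and IV treat noiseless and noisy data. Section V lets the tolerance vary, and Section VI changes the noise model. Section VII works out an example, and Section VIII concludes.

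## II. Preliminaries

### A. Notations

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and use $>$ and $\ge$ for their definite and semidefinite orders. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For $D\ge0$, let $|v|_D=(v^\top Dv)^{1/2}$. The standard basis vectors are $e_j$, and $\dagger$ denotes the pseudo-inverse.

### B. Quadratic forms and matrix inequalities

As in [6], $\mathbf\Pi_{q,r}$ is the set of block matrices $\Pi\in\mathbb S^{q+r}$ with $\Pi_{22}\le0$, $\ker\Pi_{22}\subseteq\ker\Pi_{12}$ and $\Pi_{11}-\Pi_{12}\Pi_{22}^\dagger\Pi_{21}\ge0$. Recall that $EE^\top\le Q$ if and only if $E=Q^{1/2}\Delta$ with $\|\Delta\|\le1$. We need three further known results.

**Lemma 1** (Strict S-lemma, see [15]). *Let $f,g$ be quadratic forms on a finite-dimensional real space. If $f(\xi)>0$ whenever $\xi\ne0$ and $g(\xi)\ge0$, then $f-\alpha g$ is positive definite for some $\alpha\ge0$.*

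No Slater condition is needed here, since for $g\le0$ the statement is Finsler's lemma.

**Lemma 2** ([16]). *Let $g$ be a quadratic form and let $\xi_1,\dots,\xi_k$ be vectors. There is an orthogonal matrix $O$ such that $g$ has the same value at all columns $\eta_i$ of $[\xi_1\ \cdots\ \xi_k]O$.*

Note that $\sum_if(\eta_i)=\sum_jf(\xi_j)$ for every quadratic form $f$.

**Lemma 3** (Theorem of alternatives, [19, Sec. 5.9]). *Let $\Lambda$ be a linear map from a finite-dimensional space to $\mathbb S^k$. No value of $\Lambda$ is positive definite if and only if some nonzero $Z\ge0$ satisfies $\operatorname{tr}(Z\Lambda(\omega))=0$ for all $\omega$.*

## III. Witnesses in the Noiseless Case

Consider the unknown system
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),\tag{1}$$
with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$ and noise $w(t)$. The reference model is $x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t)$, where $r(t)\in\mathbb R^p$ and $A_{\rm m}$ is Schur. The controller $u=Kx+Lr$ matches a system $(A,B)$ exactly if
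$$A+BK=A_{\rm m},\qquad BL=B_{\rm m}.\tag{2}$$
The data are $X=[x(0)\ \cdots\ x(T)]$ and $U_-=[u(0)\ \cdots\ u(T-1)]$. Deleting the last or the first column of $X$ gives $X_-$ or $X_+$, respectively.

In this section $w=0$, so the consistent systems form the set $\Sigma=\{(A,B)\mid X_+=AX_-+BU_-\}$. The data are *informative for MRC* if some $K,L$ satisfy (2) on all of $\Sigma$ [1].

**Definition 1** (Witness). Given a control objective, a *witness* is a finite set of consistent systems for which no common design achieves the objective.

**Theorem 1.** *Let the data be noiseless and let $X_-$ have full row rank. The data are informative for MRC if and only if (2) is solvable for each $(A,B)\in\Sigma$ separately.*

*Proof.* (Sufficiency): By [1, Thm. 1], informativity is equivalent to
$$\operatorname{im}\begin{bmatrix}I&0\\A_{\rm m}&B_{\rm m}\end{bmatrix}\subseteq\operatorname{im}\begin{bmatrix}X_-\\X_+\end{bmatrix}.$$
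If this fails, there are $\mu,\nu\in\mathbb R^n$ with $\mu^\top X_-+\nu^\top X_+=0$ and $[\mu^\top+\nu^\top A_{\rm m}\ \ \nu^\top B_{\rm m}]\ne0$. The rank assumption gives $\nu\neq0$, so we may take $|\nu|=1$. Put
$$A=A_{\rm s}-\nu(\mu^\top+\nu^\top A_{\rm s}),\qquad B=B_{\rm s}-\nu\nu^\top B_{\rm s}.$$
Then $(A,B)\in\Sigma$, $\nu^\top A=-\mu^\top$ and $\nu^\top B=0$. Multiplying (2) by $\nu^\top$ shows that it has no solution for this system.

(Necessity): Common gains work for each system. ∎

The rank assumption cannot be dropped. The scalar data $X=[0\ 1]$, $U_-=1$ give $\Sigma=\{(a,1)\mid a\in\mathbb R\}$. Each of these systems can be matched, but no two by the same gains.

## IV. Witnesses for Approximate MRC Using Noisy Data

Assume now that $W_-=[w(0)\ \cdots\ w(T-1)]$ satisfies
$$\begin{bmatrix}I\\W_-^\top\end{bmatrix}^\top\Phi\begin{bmatrix}I\\W_-^\top\end{bmatrix}\ge0,\qquad\Phi\in\mathbf\Pi_{n,T}.\tag{3}$$
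Let $\Sigma$ consist of all $(A,B)$ for which $X_+-AX_--BU_-$ is an admissible noise matrix. It contains $(A_{\rm s},B_{\rm s})$. We identify $(A,B)$ with $\Theta=[A\ B]$. The set $\Sigma$ is described by a QMI whose matrix lies in $\mathbf\Pi_{n,n+m}$ [1, proof of Thm. 2]. Completing the square gives $\hat\Theta$, $S\ge0$ and $Q\ge0$ with
$$\Sigma=\{\Theta\mid(\Theta-\hat\Theta)S(\Theta-\hat\Theta)^\top\le Q\}.\tag{4}$$

Fix tolerances $D^A,D^B\ge0$ and weights $\Gamma^A,\Gamma^B>0$. The approximate matching conditions of [1] are
$$(A+BK-A_{\rm m})\Gamma^A(A+BK-A_{\rm m})^\top\le D^A,\tag{5}$$
$$(BL-B_{\rm m})\Gamma^B(BL-B_{\rm m})^\top\le D^B.\tag{6}$$
Let $\Sigma^{K,L}$ be the set of all $(A,B)$ that satisfy both.

**Definition 2** (Matchable sets). A set $\mathcal S$ of systems is *matchable* if $\mathcal S\subseteq\Sigma^{K,L}$ for some $K,L$. It is *matchable with guaranteed stability* if these gains can be chosen so that $A+BK$ is Schur on all of $\Sigma^{K,L}$.

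For $\mathcal S=\Sigma$, these are the notions of informativity in [1, Defs. 2 and 3]. The following is our main result.

**Theorem 2.** *Let the data be generated by (1) with noise model (3). The following statements are equivalent.*

*(i) The data are informative for approximate MRC.*

*(ii) Every set of at most two systems in $\Sigma$ is matchable.*

*(iii) For all $(A_1,B_1),(A_2,B_2)\in\Sigma$, $x\in\mathbb R^n$ and $r\in\mathbb R^p$, there are $u,u'\in\mathbb R^m$ such that the errors $q_i=A_ix+B_iu-A_{\rm m}x$ and $q_i'=B_iu'-B_{\rm m}r$ satisfy, for $i=1,2$,*
$$q_iq_i^\top\le\big(x^\top(\Gamma^A)^{-1}x\big)D^A,\qquad q_i'q_i'^\top\le\big(r^\top(\Gamma^B)^{-1}r\big)D^B.$$

*(iv) For all $(A_1,B_1),(A_2,B_2)\in\Sigma$ and $y_1,y_2\in\mathbb R^n$ with $B_1^\top y_1+B_2^\top y_2=0$,*
$$\big|(A_1-A_{\rm m})^\top y_1+(A_2-A_{\rm m})^\top y_2\big|_{\Gamma^A}\le|y_1|_{D^A}+|y_2|_{D^A},\tag{7}$$
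$$\big|B_{\rm m}^\top(y_1+y_2)\big|_{\Gamma^B}\le|y_1|_{D^B}+|y_2|_{D^B}.\tag{8}$$

The proof needs three lemmas. The first two handle singular tolerances and unbounded sets $\Sigma$.

**Lemma 4.** *Let $\mathcal S$ be any set of systems. Suppose that, for every $\epsilon>0$, every finite subset of $\mathcal S$ is matchable with tolerances $D^A+\epsilon I$ and $D^B+\epsilon I$. Then $\mathcal S$ is matchable.*

*Proof.* Let $\mathcal U$ be the sum of the spaces $\operatorname{im}B^\top$ over $\mathcal S$. Some finite $\mathcal S_0\subseteq\mathcal S$ gives the same sum. Projecting the columns of $K$ and $L$ orthogonally onto $\mathcal U$ changes no $BK$ or $BL$, so we consider only gains with columns in $\mathcal U$. For each $\epsilon>0$ and each finite subset containing $\mathcal S_0$, the matching gains then form a nonempty compact set. These sets have the finite intersection property, so they have a common point. ∎

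**Lemma 5.** *For the set (4), at least one of the following holds.*

*(a) There is $\nu\ne0$ such that $(A_{\rm s}+t\nu\nu^\top,B_{\rm s})\in\Sigma$ for all $t\in\mathbb R$.*

*(b) There is a subset $\mathcal B=\{\Theta_0+G\Delta H\mid\Delta\in\mathbb R^{n\times(n+m)},\ \|\Delta\|\le1\}$ of $\Sigma$ such that, for all $K,L$, there are $K',L'$ with*
$$\{(A+BK',BL')\mid(A,B)\in\Sigma\}\subseteq\{(A+BK,BL)\mid(A,B)\in\mathcal B\}.$$

*Proof.* If $\ker S$ contains a nonzero vector $(\nu,0)$, then (a) holds. Otherwise $\operatorname{im}S+(\{0\}\times\mathbb R^m)=\mathbb R^{n+m}$. Hence there is a projector $R$ onto $\operatorname{im}S$ whose kernel lies in $\{0\}\times\mathbb R^m$. Take
$$\Theta_0=\hat\Theta R,\qquad G=Q^{1/2},\qquad H=(S^{1/2})^\dagger R.$$
We have $RS^{1/2}=S^{1/2}$ and $R=S^{1/2}H$. For $\Theta\in\mathcal B$, it follows that $(\Theta-\hat\Theta)S^{1/2}=G\Delta(S^{1/2})^\dagger S^{1/2}$, so $\Theta\in\Sigma$. For $\Theta\in\Sigma$, write $(\Theta-\hat\Theta)S^{1/2}=G\Delta$ with $\|\Delta\|\le1$. Then $\Theta R=\Theta_0+G\Delta H\in\mathcal B$.

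Since $R$ preserves the first $n$ coordinates, we can define $K',L'$ by
$$\begin{bmatrix}I&0\\K'&L'\end{bmatrix}=R\begin{bmatrix}I&0\\K&L\end{bmatrix}.$$
The closed loop of $\Theta$ with $K',L'$ equals that of $\Theta R$ with $K,L$. ∎

In case (b), for $\xi=(y,z)\in\mathbb R^n\times\mathbb R^{n+m}$, define $y(\xi)=y$ and
$$\begin{bmatrix}a(\xi)\\b(\xi)\end{bmatrix}=\Theta_0^\top y+H^\top z,\qquad g(\xi)=|G^\top y|^2-|z|^2,\qquad\mathcal V=\ker b,$$
where $a(\xi)\in\mathbb R^n$ and $b(\xi)\in\mathbb R^m$. We say that $\Theta_0+G\Delta H\in\mathcal B$ *realizes* $\xi$ if $z=\Delta^\top G^\top y$. In that case $a(\xi)=A^\top y$ and $b(\xi)=B^\top y$.

A vector $\xi$ can be realized if and only if $g(\xi)\ge0$. For the "if" part, take $\Delta=G^\top yz^\top/|G^\top y|^2$, or $\Delta=0$ when $G^\top y=0$. Also, $\xi\ne0$ and $g(\xi)\ge0$ imply $y\ne0$.

To treat all conditions together, fix $M,C\in\mathbb R^{n\times q}$ and put
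$$E_F=AM+BF-C,\qquad c(\xi)=M^\top a(\xi)-C^\top y.$$
The choices $(M,C,F)=(I,A_{\rm m},K)$ and $(0,B_{\rm m},L)$ give the errors in (5) and (6). If $(A,B)$ realizes $\xi$, then
$$E_F^\top y=c(\xi)+F^\top b(\xi).\tag{9}$$
The next lemma is a form of the elimination argument of [17].

**Lemma 6.** *Let $D\in\mathbb S^n$, $\Gamma\in\mathbb S^q$ and $\alpha\in\mathbb R$ satisfy*
$$y^\top Dy-\alpha g(\xi)>0\quad\text{for all }\xi\ne0,\tag{10}$$
$$y^\top Dy-\alpha g(\xi)-c(\xi)^\top\Gamma c(\xi)>0\quad\text{for all }\xi\in\mathcal V\setminus\{0\}.\tag{11}$$
*Then $D>0$, and some $F$ satisfies $E_F\Gamma E_F^\top<D$ on $\mathcal B$.*

*Proof.* Taking $y=0$ in (10) gives $\alpha>0$. Taking $z=0$ then gives $D>0$.

The form $\varphi$ in (10) defines an inner product. Let $\pi$ be the projector onto $\mathcal V$ that is orthogonal for this inner product. The map $c\circ\pi-c$ vanishes on $\ker b$, so it equals $F^\top b$ for some $F$. For $\xi\ne0$ we have
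$$c(\pi\xi)^\top\Gamma c(\pi\xi)<\varphi(\xi).$$
This follows from (11) and $\varphi(\pi\xi)\le\varphi(\xi)$ if $\pi\xi\ne0$, and from (10) otherwise. Given a system in $\mathcal B$ and $y\ne0$, take $\xi=(y,\Delta^\top G^\top y)$. Then $E_F^\top y=c(\pi\xi)$ by (9), and $\varphi(\xi)\le y^\top Dy$. ∎

*Proof of Theorem 2.* The implication (i)⇒(ii) is immediate. For (ii)⇒(iii), take $u=Kx$ and $u'=Lr$, and use $vv^\top\le(v^\top\Gamma^{-1}v)\Gamma$ for $\Gamma>0$.

(iii)⇒(iv): Let $h$ be the vector on the left of (7), and take $x=\Gamma^Ah$. The input $u$ cancels in $y_1^\top q_1+y_2^\top q_2$, so
$$|h|_{\Gamma^A}^2=y_1^\top q_1+y_2^\top q_2\le|h|_{\Gamma^A}\big(|y_1|_{D^A}+|y_2|_{D^A}\big).$$
This proves (7). The choice $h=-B_{\rm m}^\top(y_1+y_2)$, $r=\Gamma^Bh$ proves (8) in the same way.

(iv)⇒(i): In case (a) of Lemma 5, apply (7) to $(A_{\rm s}+t\nu\nu^\top,B_{\rm s})$ and $(A_{\rm s},B_{\rm s})$ with $y_1=-y_2=\nu$. This gives $|t||\nu|^2|\nu|_{\Gamma^A}\le2|\nu|_{D^A}$ for all $t$, which is false. So case (b) holds.

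Let $(M,C,D,\Gamma)$ be either $(I,A_{\rm m},D^A,\Gamma^A)$ or $(0,B_{\rm m},D^B,\Gamma^B)$. We claim that, for $\xi\in\mathcal V$ and $\xi'\in\mathbb R^{2n+m}$,
$$g(\xi)+g(\xi')\ge0\quad\Longrightarrow\quad|c(\xi)|_\Gamma^2\le|y(\xi)|_D^2+|y(\xi')|_D^2.\tag{12}$$
Lemma 2 gives $[\eta_1\ \eta_2]=[\xi\ \xi']O$ with $g(\eta_1)=g(\eta_2)\ge0$. Then $\xi=o_1\eta_1+o_2\eta_2$, where $(o_1,o_2)$ is the first row of $O$. Let $(A_i,B_i)\in\mathcal B$ realize $\eta_i$, and put $y_i=o_iy(\eta_i)$. By linearity,
$$\sum_iB_i^\top y_i=b(\xi)=0,\qquad\sum_i(A_iM-C)^\top y_i=c(\xi).$$
Statement (iv) and the Cauchy–Schwarz inequality now give
$$|c(\xi)|_\Gamma^2\le\Big(\sum_i|o_i|\,|y(\eta_i)|_D\Big)^2\le\sum_i|y(\eta_i)|_D^2=|y(\xi)|_D^2+|y(\xi')|_D^2.$$
This proves (12).

Fix $\epsilon>0$. If $(\xi,\xi')\ne0$ and $g(\xi)+g(\xi')\ge0$, then $y(\xi)$ and $y(\xi')$ are not both zero. Hence the conclusion of (12) becomes strict when $D$ is replaced by $D+\epsilon I$. By Lemma 1, there is $\alpha$ such that
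$$|y(\xi)|_{D+\epsilon I}^2+|y(\xi')|_{D+\epsilon I}^2-|c(\xi)|_\Gamma^2-\alpha\big(g(\xi)+g(\xi')\big)$$
is positive definite on $\mathcal V\times\mathbb R^{2n+m}$. Setting $\xi=0$ gives (10), and setting $\xi'=0$ gives (11), both for $D+\epsilon I$.

Lemma 6, applied to both choices of $(M,C,D,\Gamma)$, shows that $\mathcal B$ is matchable with tolerances $D^A+\epsilon I$ and $D^B+\epsilon I$. By Lemma 5, so is $\Sigma$. Lemma 4 gives (i). ∎

**Remark 1.** In (iii), the inputs may depend in any way on the state, the reference and the pair of systems. Thus, if the data are not informative, nonlinear feedback cannot meet these one-step error bounds either. It fails at a single state or reference value, even when the plant is known to be one of two given systems.

**Corollary 1.** *In the setting of Theorem 2:*

*(a) The data are informative for approximate MRC with guaranteed stability if and only if every set of at most two systems in $\Sigma$ is matchable with guaranteed stability.*

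*(b) If random gains $(K,L)$ satisfy (5)–(6) with probability greater than $1/2$ for each system in $\Sigma$, then some fixed gains satisfy (5)–(6) on all of $\Sigma$.*

*Proof.* (a) Condition (6) does not involve $A$. So whenever $\Sigma^{K,L}\ne\emptyset$, its closed-loop matrices fill the set $\{A_{\rm m}+E\mid E\Gamma^AE^\top\le D^A\}$. Their stability does not depend on the gains, as observed in [1], and Theorem 2 applies.

(b) Two events of probability greater than $1/2$ intersect, so (ii) holds. ∎

The next example shows that one system is not always enough. We reuse it in Section V.

**Example 1.** Let $m=p=1$, $T=n+1$ and $\rho=1/\sqrt{n+1}$. Take
$$X=[0\ e_1\ \cdots\ e_n\ e_1],\qquad U_-=[1\ 0\ \cdots\ 0],\qquad W_-W_-^\top\le\rho^2e_1e_1^\top.$$
Let $J$ be the shift with $Je_j=e_{j+1}$ for $j<n$ and $Je_n=0$. Since $[X_-^\top\ U_-^\top]$ is a permutation matrix,
$$\Sigma=\big\{[J+e_1e_n^\top\ \ \ e_1]+e_1\delta^\top\ \big|\ \delta\in\mathbb R^{n+1},\ |\delta|\le\rho\big\}.\tag{13}$$
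Take $A_{\rm m}=J$, $B_{\rm m}=e_1$, identity weights, $D^A=dI$ and $D^B=\rho^2I$. Each system in $\Sigma$ can be matched exactly, because $1+\delta_{n+1}\ne0$. The gains $K_0=-e_n^\top$ and $L=1$ match all of $\Sigma$ if $d\ge2\rho^2$.

For $\delta=\pm\frac{\rho}{\sqrt2}(e_n,-1)$ and $x=e_n$, the larger of the two errors in (iii) has norm
$$|1+u|+\tfrac{\rho}{\sqrt2}|1-u|\ge\sqrt2\rho.$$
So this pair is a witness whenever $d<2\rho^2$.

## V. Optimized Tolerances and Quadratic Stabilization

The design in [1, Remark 1] minimizes the traces of the tolerances instead of fixing them. Quadratic stabilization [5] is similar: it is the strict form of (5) with $A_{\rm m}=0$ and a free matrix $D^A=\Gamma^A=P$. This freedom changes the size of a witness.

**Definition 3.** Let $d>0$. A set $\mathcal S$ *meets the budget $d$* if (5) holds on $\mathcal S$ for some $K$ and some $D^A$ with $\operatorname{tr}D^A<d$. It is *quadratically stabilizable* if $(A+BK)P(A+BK)^\top<P$ on $\mathcal S$ for some $K$ and some $P>0$.

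**Theorem 3.** *Let the data be generated by (1) with noise model (3). Then $\Sigma$ is quadratically stabilizable if and only if each subset of at most $n+1$ systems is. Likewise, $\Sigma$ meets the budget $d$ if and only if each subset of at most $n+1$ systems does.*

*Proof.* Necessity is immediate. Suppose that $\Sigma$ lacks the property in question. Both properties bound $|\operatorname{tr}(A+BK)|$ by a constant independent of $K$. So in case (a) of Lemma 5, two distant values of $t$ give a witness. Assume case (b). Then $\mathcal B$ also lacks the property. Take $M=I$, with $C=0$ for stabilization and $C=A_{\rm m}$ for the budget.

*Step 1: Certificates.* Consider a matrix $\Xi$ with $k$ columns in $\mathcal V$ and a matrix $\Xi'$ with $l$ columns in $\mathbb R^{2n+m}$. Either may have no columns. Apply $y$ and $c$ columnwise to define $Y=y(\Xi)$, $Y'=y(\Xi')$ and $R=c(\Xi)$. Let $\mathcal G\in\mathbb S^{k+l}$ represent the form $\lambda\mapsto g([\Xi\ \Xi']\lambda)$.

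We call $(\Xi,\Xi')\ne0$ a *certificate* if $\operatorname{tr}\mathcal G\ge0$ and, respectively,
$$YY^\top+Y'Y'^\top=RR^\top\qquad\text{(stabilization)},\tag{14}$$
$$YY^\top+Y'Y'^\top=I,\quad\operatorname{tr}(R^\top\Gamma^AR)\ge d\qquad\text{(budget)}.\tag{15}$$

For stabilization, Lemma 6 shows that (10)–(11) with $D=\Gamma=P$ have no solution $(P,\alpha)$. Apply Lemma 3 to the direct sum of the two forms. Factoring the diagonal blocks of $Z$ gives a certificate.

For the budget, consider (10)–(11) with $\Gamma=\beta\Gamma^A$, together with $\beta d-\operatorname{tr}D>0$. A solution $(D,\alpha,\beta)$ would have $D>0$ and $\beta>0$. After division by $\beta$, Lemma 6 would show that $\mathcal B$ meets the budget. So Lemma 3 gives $\Xi$, $\Xi'$ and $\tau\ge0$, not all zero, with
$$\operatorname{tr}\mathcal G=0,\qquad YY^\top+Y'Y'^\top=\tau I,\qquad\operatorname{tr}(R^\top\Gamma^AR)=\tau d.$$
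If $\tau=0$, then $Y$ and $Y'$ vanish, and $\operatorname{tr}\mathcal G=0$ forces $\Xi$ and $\Xi'$ to vanish. Hence $\tau>0$, and scaling gives a certificate.

*Step 2: A minimal certificate has $k+l\le n+1$.* Choose a certificate with $k+l$ minimal. The conditions depend only on $\Xi\Xi^\top$ and $\Xi'\Xi'^\top$, so each of $\Xi,\Xi'$ has independent columns.

Let $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ with $\Omega_1\in\mathbb S^k$ and $\Omega_2\in\mathbb S^l$. If $\Omega\ge0$ is nonzero, then factoring $\Xi\Omega_1\Xi^\top$ and $\Xi'\Omega_2\Xi'^\top$ gives a new nonzero pair with $\operatorname{rank}\Omega$ columns in total. For this pair, $\operatorname{tr}\mathcal G$ is replaced by $\operatorname{tr}(\mathcal G\Omega)$.

For stabilization, consider the linear equation
$$Y\Omega_1Y^\top+Y'\Omega_2Y'^\top=R\Omega_1R^\top.$$
The identity solves it. Suppose that a solution $\Omega$ is not a multiple of $I$. Then $\Omega-\lambda_{\min}(\Omega)I$ and $\lambda_{\max}(\Omega)I-\Omega$ are nonzero, singular, positive semidefinite solutions. Their sum is a positive multiple of $I$, so one of them has nonnegative inner product with $\mathcal G$. It gives a smaller certificate, which is impossible.

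The solution space is therefore one-dimensional. By (14), the columns of $Y$ and $Y'$ lie in $\operatorname{im}R$. With $j=\operatorname{rank}R\le\min\{k,n\}$, the equation thus imposes at most $j(j+1)/2$ conditions. Hence
$$\frac{k(k+1)}2+\frac{l(l+1)}2\le\frac{j(j+1)}2+1.$$
This gives $l\le1$ and $k\le n$.

For the budget, consider instead $Y\Omega_1Y^\top+Y'\Omega_2Y'^\top=0$. It has the following solutions $(\Omega_1,\Omega_2)$:

- $(vv^\top,0)$, for $v$ in a basis of $\ker Y$;
- $(0,v'v'^\top)$, for $v'$ in a basis of $\ker Y'$;
- $(vv^\top,-v'v'^\top)$, for $Yv=Y'v'$ in a basis of $\operatorname{im}Y\cap\operatorname{im}Y'$.

These solutions are independent, because the vectors $v$ are independent and so are the vectors $v'$. Their number is $\dim\ker[Y\ Y']=k+l-n$.

If $k+l\ge n+2$, some nonzero solution satisfies $\operatorname{tr}(\mathcal G\Omega)=0$. After a change of sign, it also satisfies $\operatorname{tr}(R^\top\Gamma^AR\,\Omega_1)\ge0$. It is not positive semidefinite, by the argument that excluded $\tau=0$. So $I+t\Omega$ is singular and positive semidefinite for some $t>0$. This gives a smaller certificate, which is again impossible.

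*Step 3: From a certificate to a witness.* Apply Lemma 2 to the columns of $[\Xi\ \Xi']$. We obtain $\eta_1,\dots,\eta_{k+l}$, not all zero, with $g(\eta_i)\ge0$. Let $(A_i,B_i)\in\mathcal B$ realize $\eta_i$, and write $y_i=y(\eta_i)$ and $E_i=A_i+B_iK-C$.

For any $K$, $D$ and $\Gamma>0$, the sum of the form $y^\top Dy-|c+K^\top b|_\Gamma^2$ is the same over the $\eta_i$ as over the columns of $[\Xi\ \Xi']$. Since $b(\Xi)=0$, (9) gives
$$\sum_iy_i^\top(D-E_i\Gamma E_i^\top)y_i\le\operatorname{tr}\big(D(YY^\top+Y'Y'^\top)\big)-\operatorname{tr}(R^\top\Gamma R).$$
For $D=\Gamma=P$, the right side is zero by (14). Some $y_i$ is nonzero, so these systems are not quadratically stabilizable. For $\Gamma=\Gamma^A$, the right side is at most $\operatorname{tr}D-d$ by (15), so these systems do not meet the budget. ∎

Neither bound can be improved.

**Theorem 4.** *For all $n,m\ge1$, each of the following occurs for some data with an energy bound $W_-W_-^\top\le\Phi_{11}$.*

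*(a) Any $n$ consistent systems are quadratically stabilizable, but $\Sigma$ is not.*

*(b) For $A_{\rm m}=0$, some diagonal $\Gamma^A>0$ and some $d>0$, any $n$ consistent systems meet the budget $d$, but $\Sigma$ does not.*

*Proof.* It suffices to treat $m=1$. Indeed, appending zero rows to $U_-$ adds arbitrary columns to $B$. Gains extend by zero rows, and witnesses extend by zero columns.

*Step 1: A design on the boundary.* Use the set (13) and the gain $K_0=-e_n^\top$. Put $\Psi=\rho^2\operatorname{diag}(n+1,n,\dots,2)$, so that $\Psi_{11}=1$, and let $P_0=\Psi^{-1}$. For the system with parameter $\delta$, the matrix $F=A+BK_0$ acts by
$$Fx=(s,x_1,\dots,x_{n-1}),\qquad s=\delta^\top(x,-x_n).$$
Therefore
$$|x|_\Psi^2-|Fx|_\Psi^2=\rho^2(|x|^2+x_n^2)-s^2\ge0.\tag{16}$$
Call $x$ *critical* if equality holds. The critical vectors form $\ker(\Psi-F^\top\Psi F)$. This space has dimension at most one, because a critical vector with $s=0$ is zero. For critical $x$, equality in the Cauchy–Schwarz inequality gives $s\delta=\rho^2(x,-x_n)$.

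Write $K=K_0+\tilde K\Gamma^{-1}$ and define
$$\Lambda(D,\Gamma,\tilde K)=\begin{bmatrix}D&-(F\Gamma+B\tilde K)\\-(F\Gamma+B\tilde K)^\top&\Gamma\end{bmatrix}.$$
For $\Gamma>0$, its Schur complement is $D-(A+BK)\Gamma(A+BK)^\top$. At the vector $(\Psi x',\Psi x)$, the form $\Lambda(P_0,P_0,0)$ has the value $|x'-Fx|_\Psi^2+|x|_\Psi^2-|Fx|_\Psi^2$. So it is positive semidefinite, and its kernel consists of the vectors $\eta=(y,v)=(\Psi Fx,\Psi x)$ with $x$ critical.

For these vectors, $F^\top y=v$ and $y^\top B=(1+\delta_{n+1})s=s-\rho^2x_n$. Hence
$$\eta^\top\Lambda(D,\Gamma,\tilde K)\eta=y^\top Dy-v^\top\Gamma v-2(s-\rho^2x_n)\tilde Kv.\tag{17}$$

*Step 2: Describing all witnesses.* Take $k$ systems in $\Sigma$, with maps $\Lambda_1,\dots,\Lambda_k$. Given a critical vector $x^i$ for each, possibly zero, put $\chi_i=(s^i,x^i)\in\mathbb R^{n+1}$ and
$$\mathcal M=\sum_{i=1}^k\chi_i\chi_i^\top=(\mu_{jl})_{j,l=0}^n.$$
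The leading and trailing $n\times n$ blocks of $\mathcal M$ are $\sum_iF_ix^i(F_ix^i)^\top$ and $\sum_ix^i(x^i)^\top$. The sum of (17) over the systems is independent of $\tilde K$ if and only if
$$\mu_{0j}=\rho^2\mu_{nj},\qquad j=1,\dots,n.\tag{18}$$
Let $\mathcal M_0\in\mathbb S^{n+1}$ have unit diagonal, entries $\rho^2$ in positions $(0,n)$ and $(n,0)$, and zeros elsewhere. It is positive definite.

For (a), Lemma 3 says that the systems form a witness if and only if $\sum_i\operatorname{tr}(Z_i\Lambda_i(P,P,\tilde K))$ vanishes identically for some $Z_i\ge0$, not all zero. Evaluating at $(P_0,0)$ shows that $Z_i=\eta_i\eta_i^\top$, with $\eta_i$ in the kernel found above.

By (17), the condition then says that $\mathcal M\ne0$ satisfies (18) and has equal leading and trailing blocks. So $\mu_{jl}=t_{|j-l|}$ with $t_0>0$, and $t_j=\rho^2t_{n-j}$ for $1\le j\le n$. This gives $t_n=\rho^2t_0$, and $t_j=\rho^4t_j=0$ for $0<j<n$. After scaling, the condition is $\mathcal M=\mathcal M_0$.

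For (b), change coordinates by $x\mapsto\Psi x$, which leaves the noise bound unchanged. In the new coordinates take $\Gamma^A=\Psi$ and $d=\operatorname{tr}\Psi$. In the old coordinates, minimizing $\operatorname{tr}D^A$ becomes
$$\text{minimize }\operatorname{tr}(\Psi D\Psi)\quad\text{subject to }\Lambda_i(D,P_0,\tilde K)\ge0,\quad i=1,\dots,k.$$
The point $(P_0,0)$ is feasible with value $d$, so the systems form a witness if and only if it is optimal. The program is strictly feasible. Optimality is therefore equivalent to the Karush–Kuhn–Tucker conditions [19, Sec. 5.9].

Complementary slackness again gives $Z_i=\eta_i\eta_i^\top$. By (17), stationarity says that (18) holds and that the leading block of $\mathcal M$ is $I$. Summing the equalities in (16) gives $1=\rho^2(n-1+2\mu_{nn})$, so $\mu_{nn}=1$. With (18), the condition is again $\mathcal M=\mathcal M_0$.

In both cases, a witness has at least $\operatorname{rank}\mathcal M_0=n+1$ elements.

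*Step 3: A witness exists.* The form $\rho^2(|x|^2+x_n^2)-s^2$ in the variable $(s,x)$ sums to $\rho^2(n+1)-1=0$ over the columns of $\mathcal M_0^{1/2}$. By Lemma 2, we can write $\mathcal M_0=\sum_{i=1}^{n+1}\chi_i\chi_i^\top$ so that the form vanishes at each $\chi_i=(s^i,x^i)$. These vectors are independent, so every $s^i\ne0$.

Put $\delta^i=\rho^2(x^i,-x_n^i)/s^i$. Then $|\delta^i|=\rho$ and $(\delta^i)^\top(x^i,-x_n^i)=s^i$. Thus $x^i$ is critical for $\delta^i$, and these systems form a witness by Step 2. ∎

## VI. Other Noise Models

We return to fixed tolerances, and let $\Sigma$ be the set of systems consistent with an arbitrary noise model. Conditions (5) and (6) are convex in $K\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{m\times p}$, respectively. By Helly's theorem and Lemma 4, a set that is not matchable contains a witness of size at most $m\max\{n,p\}+1$. For $p\le n$, the next result shows that this bound is attained.

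**Theorem 5.** *Let $n\ge2$. In each of the following cases there are data, noise bounds, a reference model and tolerances such that any $mn$ consistent systems are matchable, but $\Sigma$ is not.*

*(a) $m\ge1$, and the noise model is $|w(t)|\le\varepsilon_t$ for $t=0,\dots,T-1$.*

*(b) $m=1$, and the noise model consists of two QMIs of the form (3).*

Sample-wise bounds are compared with energy bounds in [20]. Both of our constructions prescribe the first rows $(a,b)=(A^\top e_1,B^\top e_1)$ of the consistent systems.

**Lemma 7.** *Let $\mathcal P\subset\mathbb R^n\times\mathbb R^m$ be compact. Suppose that $|a|\le1$ on $\mathcal P$, with equality exactly at $(a_i,b_i)$, $i=0,\dots,mn$. Suppose also that the matrices $b_ia_i^\top$ sum to zero and that any $mn$ of them are independent. Then $\mathcal P$ has a neighborhood $\mathcal P'$ with the following property. If $\mathcal S$ is bounded, and its set of first rows contains $\mathcal P$ and lies in $\mathcal P'$, then for some reference model and tolerances any $mn$ systems in $\mathcal S$ are matchable, but $\mathcal S$ is not.*

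*Proof.* Take any $mn$ points of $\mathcal P$. By independence, some $K$ satisfies $b_i^\top Ka_i=-1$ for each $(a_i,b_i)$ among them. For small $t>0$, all the chosen points then satisfy $|a+tK^\top b|<1$. Thus the continuous function
$$\min_{\|K\|\le1}\ \max_{1\le j\le mn}|a^j+K^\top b^j|^2$$
of $mn$ points $(a^j,b^j)$ is less than one on $\mathcal P^{mn}$. By compactness, it is at most some $d'<1$ on $(\mathcal P')^{mn}$, for a neighborhood $\mathcal P'$.

Choose $d\in(d',1)$, and take $A_{\rm m}=0$, $\Gamma^A=I$ and $D^A=\operatorname{diag}(d,\kappa,\dots,\kappa)$. For any $B_{\rm m}$ and $\Gamma^B$, take $D^B=B_{\rm m}\Gamma^BB_{\rm m}^\top$, so that $L=0$ satisfies (6). For any $mn$ systems in $\mathcal S$, a minimizing $K$ gives
$$\|(D^A)^{-1/2}(A+BK)\|^2\le d'/d+\|A+BK\|^2/\kappa.$$
Since $\mathcal S$ is bounded, one sufficiently large $\kappa$ makes this at most one for all such choices.

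On the other hand, every $K$ has $b_i^\top Ka_i\ge0$ for some $i$. Then $|a_i+K^\top b_i|^2\ge1>d$, so $\mathcal S$ is not matchable. ∎

*Proof of Theorem 5.* (a) Rank-one matrices span $\mathbb R^{m\times n}$. So for generic $(a_i,b_i)$, $i=0,\dots,mn$, any $mn$ of the matrices $b_ia_i^\top$ are independent. As $n\ge2$, we may also assume that no two $a_i$ are parallel. The unique linear relation among the matrices has no zero coefficient. After rescaling, $|a_i|=1$ and $\sum_ib_ia_i^\top=0$. The convex hull $\mathcal P$ of these points satisfies the assumptions of Lemma 7.

As a polytope, $\mathcal P$ is the intersection of finitely many slabs $\{\theta\mid|\beta_k-\theta^\top\zeta_k|\le1\}$, $k=0,1,\dots$, whose normals $\zeta_k$ span $\mathbb R^{n+m}$. Define the data by
$$(x(2k),u(2k))=\zeta_k,\qquad x(2k+1)=\beta_ke_1,\qquad u(2k+1)=0,$$
ending with the last odd-indexed state. Put $\varepsilon_{2k}=1$. The constraints at even times define a bounded set of systems. This set contains $e_1\theta^\top$ for each $\theta\in\mathcal P$, and all its first rows lie in $\mathcal P$. Choose the $\varepsilon_{2k+1}$ so large that they exclude none of these systems, and apply Lemma 7.

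(b) Let $\sigma_1,\dots,\sigma_n$ be unit vectors that form a regular simplex centered at zero in $e_n^\perp$. For small $\phi>0$ and $i=1,\dots,n$, put
$$\theta_0=(a_0,b_0)=(e_n,-n\cos\phi),\qquad\theta_i=(a_i,b_i)=(e_n\cos\phi+\sigma_i\sin\phi,\ 1).$$
The $n+1$ vectors $b_ia_i$ sum to zero and span $\mathbb R^n$, so any $n$ of them are independent. The differences $h_i=a_i-a_0$ satisfy
$$h_i^\top h_j=(1-\cos\phi)^2-\frac{\sin^2\phi}{n-1}<0\qquad(i\ne j).$$
Let $\mathcal P=\{\theta_0+\sum_i\lambda_i(\theta_i-\theta_0)\mid\lambda\in[0,1]^n\}$, with center $\bar\theta$. On $\mathcal P$,
$$|a|^2=1-\sum_i\lambda_i(1-\lambda_i)|h_i|^2+\sum_{i\ne j}\lambda_i\lambda_jh_i^\top h_j\le1,$$
with equality exactly at $\theta_0,\dots,\theta_n$. So $\mathcal P$ satisfies the assumptions of Lemma 7.

Choose an invertible $G$ whose first row consists of ones. The vectors $\theta_i-\theta_0$ are independent, so there is an invertible $H$ whose first $n$ rows are $(\theta_i-\theta_0)^\top/2$. For $0<\gamma<1$, let $N=\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$. Let $\mathcal S$ consist of all $e_1\bar\theta^\top+G\Delta H$ with $\Delta\in\mathbb R^{n\times(n+1)}$ and
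$$\|N\Delta\operatorname{diag}(N^{-1},\gamma^{-1})\|\le1,\qquad\|N^{-1}\Delta\operatorname{diag}(N,\gamma^{-1})\|\le1.\tag{19}$$
These constraints imply $|\Delta_{ii}|\le1$, and $|\Delta_{ij}|\le\gamma$ for $i\ne j$. They hold for $\Delta=[\operatorname{diag}(\lambda)\ \ 0]$ whenever $\lambda\in[-1,1]^n$. Thus the set of first rows of $\mathcal S$ contains $\mathcal P$, and lies in $\mathcal P'$ for small $\gamma$.

Finally, take $X$ and $U_-$ from Example 1. Since $[X_-^\top\ U_-^\top]$ is invertible, each constraint in (19) can be written as $\|G_k^{-1}(W_--W_0)H_k^{-1}\|\le1$, with a fixed $W_0$ and invertible $G_k,H_k$. This is a QMI of the form (3). For these two QMIs, $\Sigma=\mathcal S$. ∎

## VII. Numerical Example

Take Example 1 with $n=2$:
$$X=\begin{bmatrix}0&1&0&1\\0&0&1&0\end{bmatrix},\qquad U_-=[1\ 0\ 0],\qquad W_-W_-^\top\le\operatorname{diag}(\tfrac13,0).$$
Every consistent $[A\ B]$ has second row $(1,0,0)$. Its first row lies within distance $1/\sqrt3$ of $(0,1,1)$. Decimals below are rounded.

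For the reference model of Example 1, the data are informative exactly when $d\ge2/3$. The two systems with first rows
$$(0,\ 1.408,\ 0.592),\qquad(0,\ 0.592,\ 1.408)$$
already force this threshold. They are not a witness for quadratic stabilization, since $K_0=[0\ \ {-1}]$ and $P=\operatorname{diag}(3,4)$ work for both.

By the proof of Theorem 4, no other pair is such a witness either, but some triple is. With $\beta=(3-8\sqrt6)/25$, the vectors $\chi_i$ can be taken proportional to $(1,0,\sqrt{3/2})$ and $(1,\pm\sqrt{3-2\beta^2},\beta)$. The resulting systems have first rows
$$(0,\ 1.408,\ 0.592),\qquad(\pm0.485,\ 0.779,\ 1.221).$$

## VIII. Conclusions

With one QMI on the noise and fixed tolerances, data fail to be informative for approximate MRC only when some set of at most two consistent systems cannot be matched. The sharp number becomes $n+1$ for quadratic stabilization and for a trace budget on $D^A$. With time-dependent sample-wise bounds and $n\ge2$, it can be as large as $mn+1$. We have not determined the corresponding numbers for input/output data, or for stabilization without a common Lyapunov function.

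## References

[1] J. Wang, S. Baldi, and H. J. van Waarde, "Necessary and sufficient conditions for data-driven model reference control," arXiv:2310.11159, 2023.

[2] P. Ioannou and B. Fidan, *Adaptive Control Tutorial*. SIAM, 2006.

[3] V. Breschi, C. De Persis, S. Formentin, and P. Tesi, "Direct data-driven model-reference control with Lyapunov stability guarantees," in *Proc. IEEE Conf. Decision and Control*, 2021, pp. 1456–1461.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, pp. 4753–4768, 2020.

[5] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, pp. 162–175, 2022.

[6] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, pp. 2251–2281, 2023.

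[7] J. Wang, S. Baldi, and H. J. van Waarde, "Bridging model reference adaptive control and data informativity," arXiv:2502.21091, 2025.

[8] J. Wang, S. Baldi, and H. J. van Waarde, "Data-driven robust model reference adaptive control with parameter convergence," arXiv:2606.07911, 2026.

[9] L. Danzer, B. Grünbaum, and V. Klee, "Helly's theorem and its relatives," in *Proc. Sympos. Pure Math.*, vol. 7, 1963, pp. 101–180.

[10] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, pp. 742–753, 2006.

[11] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, and J. Lygeros, "On the sample size of random convex programs with structured dependence on the uncertainty," *Automatica*, vol. 60, pp. 182–188, 2015.

[12] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

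[13] A. A. Melkman and C. A. Micchelli, "Optimal estimation of linear operators in Hilbert spaces from inaccurate data," *SIAM J. Numer. Anal.*, vol. 16, pp. 87–105, 1979.

[14] M. A. Rotea and P. P. Khargonekar, "Stabilization of uncertain systems with norm bounded uncertainty: A control Lyapunov function approach," *SIAM J. Control Optim.*, vol. 27, pp. 1462–1476, 1989.

[15] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, pp. 371–418, 2007.

[16] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

[17] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, pp. 421–448, 1994.

[18] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, pp. 339–358, 1998.

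[19] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[20] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Syst. Control Lett.*, vol. 154, art. 104985, 2021.
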